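# Undecidability of Scalable Large-Signal Stability for DC Microgrids with Nested Nonlinear Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested nonlinear distributed control keeps the converter voltages of a DC microgrid within limits while pursuing proportional current sharing. A scalable stability certificate for it must stay valid as modules are added. This paper shows that no checkable certificate of this kind is both necessary and sufficient. We take the controller of Skaga, Sadabadi and Bergna-Diaz in its base configuration (no proportional channel, equal outer-loop time constants), with any fixed rational tuning, on RLC networks with linear loads. For every deterministic linear bounded automaton we construct finitely many modules. A feeder assembled from them is globally asymptotically stable exactly when the automaton does not accept the word they spell. Every such feeder has a unique, small-signal stable equilibrium with exact current sharing, and slowing the communication never changes the verdict. Consequently, stability for every number of identical modules is undecidable, and stability of one given microgrid is PSPACE-hard. These are worst-case results: the modules are large, and their ratings and link weights are widely spread.

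## I. Introduction

DC microgrids are meant to grow. Distributed generation units (DGs) are added over time, and stability should not have to be established anew after each addition. Results with this plug-and-play aim exist for current sharing with average voltage regulation [1], and decentralized sufficient conditions exist for many converter networks [2].

Regulating an average does not keep each voltage in range. Abdolmaleki and Bergna-Diaz [3] therefore proposed two nested loops. A local saturated integrator tracks a current set-point, and a distributed primal–dual loop negotiates that set-point. Voltage containment then holds by construction, and the difficulty moves to stability.

### A. Research Gap

The AC version of this controller was analyzed by singular perturbations in [4]. For the DC case, Skaga, Sadabadi and Bergna-Diaz [5] observe that Lyapunov and Popov methods handle a particular small system but do not readily extend to any number of DGs. Their scalable criterion requires slow communication and monotonicity of a map that has no closed form. Their later work [6] seeks less conservative conditions through a different ordering of the time scales.

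Three questions lie behind these efforts. Can a certificate be both scalable and exact? Does a large time-scale separation make the problem tractable? Can eigenvalue studies and tests up to a known size replace a certificate? We show that, over all networks, the answer to each is no.

### B. Contributions

Theorem 1 shows that the set of stable plug-and-play configurations can be any language decidable in linear space. The control law and its tuning are fixed in advance, under Assumption 1. Only the passive network, the ratings and the communication weights are designed. Theorem 2 deduces that scalable stability is undecidable and that stability of a single microgrid is PSPACE-hard.

Stability is known to be undecidable for discrete-time saturated linear systems [7] and for polynomial vector fields [8], [9]. Continuous-time Hopfield networks can simulate space-bounded computation [10]. In those works the vector field or the signed couplings can be designed freely. Here the couplings are power lines and consensus links, and the equilibrium is unique, so no information can be stored at rest. Undecidability with respect to system size is known for concurrent programs [11] and quantum spin chains [12]. We know of no such result for a power-system model.

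The proof borrows several tools:

- opposite-signed pairs and weak loading in resistor networks [13];
- approximation by ridge functions [14];
- Smale's use of a strongly damped common mode [15];
- classical averaging [16].

Its main tasks are to store information in oscillation amplitudes, to control every initial state, and to keep all estimates independent of the number of modules.

Section II gives the model, and Section III proves the main theorem. Sections IV and V give consequences and examples. Section VI concludes.

## II. System Modeling and Control Framework

We write $|\cdot|$ for the largest modulus of the entries of a vector and $|\cdot|_2$ for the Euclidean norm. Unit vectors are $\mathbf e_a$, and scalar functions act entrywise. G.A.S. means that there is a globally asymptotically stable equilibrium.

### A. Dynamical Model of the Microgrid

Each DG $i$ has rated current $I_i^{\rm r}$ and feeds its own bus, which carries a ZI-load. With line currents $I_{il}=-I_{li}$,
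$$
\begin{aligned}
L_i\dot I_i&=u_i-V_i-R_iI_i,\qquad L_{il}\dot I_{il}=V_i-V_l-R_{il}I_{il},\\
C_i\dot V_i&=I_i-\textstyle\sum_l I_{il}-G_iV_i-I_i^{\rm cte}.
\end{aligned}\tag{1}
$$
The communication graph is undirected, with Laplacian $\mathcal L$. Both graphs are connected. All coefficients, loads, ratings and link weights are positive rationals.

### B. Nested Distributed Control Framework

The controller of [5] is
$$
\begin{aligned}
u_i&=V^*+\omega(v_i),\qquad \mu_i=1+\sigma(\lambda_i)-I_i/I_i^{\rm r},\\
\tau\dot v_i&=-(\rho(v_i)+\mathcal B_v)v_i+k_v\mu_i,\\
\tau_p\dot\lambda&=-\mu-k\mathcal L\lambda-\mathcal L\zeta,\qquad
\tau_d\dot\zeta=\mathcal L\lambda-\mathcal B_\zeta\zeta .
\end{aligned}\tag{2}
$$
Here $\omega(v)=\Delta\tanh(v/\Delta)$, $\sigma(\lambda)=\Delta_I\tanh(\lambda/\Delta_I)$, and
$$
\rho(v)=\alpha\Big(1+\tfrac12\big[\tanh (b_\rho(v-v_{\rm pos}))-\tanh (b_\rho(v+v_{\rm pos}))\big]\Big).
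$$
The set-point function of [5] is $1+\sigma$. As in the base case there, the proportional channel and the optional leakage in $\lambda$ are off. The mean of $\zeta$ affects no other variable, so we work on the invariant subspace $\mathbf 1^\top\zeta=0$.

**Assumption 1 (Fixed Tuning).** All DGs share one tuning. The numbers $V^*>\Delta>0$, $\Delta_I,k_v,k,b_\rho,\tau>0$ and $\alpha,\mathcal B_v\ge0$ are rational, $\alpha+\mathcal B_v>0$, and $v_{\rm pos}>0$ is computable. Moreover $\tau_p=\tau_d\ge\tau_0$, where $\tau_0>0$ is a given rational.

Put $\gamma(v)=(\rho(v)+\mathcal B_v)v/k_v$. Since $\rho$ is even and nondecreasing in $|v|$, the function $\gamma$ is odd and $\gamma'\ge\beta:=\gamma'(0)>0$. Its derivative is bounded, so the closed loop is globally Lipschitz.

**Remark 1 (Notion of Stability).** The speed of $\mathbf 1^\top\lambda$ is bounded independently of $\lambda(0)$, so no exponential estimate holds uniformly over all initial states. We therefore study G.A.S. together with a Hurwitz linearization.

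### C. Modular Feeders

A *catalog* consists of a head, a tail, and one module for each letter of a finite alphabet. Each piece is a finite section of microgrid, with lines and links to a standard set of terminals in the adjacent pieces. For a nonempty word $w=w_1\cdots w_N$, the *feeder* $\mathcal F(w)$ is the chain formed by the head, the modules $w_1,\dots,w_N$, and the tail.

For a catalog with one module we write $\mathcal F_N$. Such a catalog is *scalably stable* if $\mathcal F_N$ is G.A.S. for every $N\ge1$.

## III. System Steady State and Stability Analysis

A linear bounded automaton is a Turing machine confined to the tape cells of its input.

**Theorem 1 (Feeders Simulate Automata).** *Let Assumption 1 hold. From any deterministic linear bounded automaton $\mathcal T$ one can compute a catalog and a number $\kappa>0$ with the following properties. For every word $w$, every $\tau_p=\tau_d\ge\tau_0$ and every $\mathcal B_\zeta\in[0,\kappa]$:*

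*(a) The feeder $\mathcal F(w)$ has exactly one equilibrium. There $u_i=V^*$ and $I_i=I_i^{\rm r}$ for all $i$, and the linearization is Hurwitz. All solutions are bounded.*

*(b) If $\mathcal T$ does not accept $w$, then $\mathcal F(w)$ is G.A.S.*

*(c) If $\mathcal T$ accepts $w$, then on a nonempty open set of initial states*
$$
\limsup_{t\to\infty}\ \max_{i,l}\,|I_i/I_i^{\rm r}-I_l/I_l^{\rm r}|\ \ge\ \sigma(1/2).
$$

We first build a chain of oscillators that can stay excited exactly when $w$ is accepted. We then realize that chain in a microgrid. All choices are effective, because each must satisfy finitely many strict inequalities between computable constants.

### A. The Automaton as a Chain of Oscillators

Consider cells $p=0,\dots,3N+1$. The end cells have the types head and tail, and each letter of $w$ is the type of three consecutive cells.

**Lemma 1 (Local Rule).** *One can compute a finite alphabet $\mathcal S$ containing markers $\vdash,\dashv$, a set of allowed pairs of letters, and rules $\mathrm{next}_p:\mathcal S^3\to\mathcal S$ depending only on the cell type, with the following properties. Call $c\in\mathcal S^{3N+2}$ valid if all adjacent pairs in $\vdash c\dashv$ are allowed. Call $p$ active if $\mathrm{next}_p(c_{p-1},c_p,c_{p+1})\ne c_p$.*

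*(i) A valid $c$ has exactly one active cell. Updating it gives the successor $c'$, in which that cell is inactive.*

*(ii) An infinite run of valid successors exists if and only if $\mathcal T$ accepts $w$.*

*Proof.* Consider a machine that reads the cell types and sweeps back and forth between the end cells. One track of its tape holds a configuration of $\mathcal T$. Another holds a counter whose capacity exceeds the number of such configurations.

Each round trip from the left end is a step or a reset. A step makes one move of $\mathcal T$, acting in any fixed way on a malformed track. It also increments the counter, and the machine stops on overflow. A reset writes the initial configuration for $w$ and clears the counter. A reset occurs exactly after a step that has seen an accepting state.

If $w$ is accepted, the machine runs forever after a reset. Conversely, any infinite run contains infinitely many resets, since otherwise the counter overflows. Between two complete resets, $\mathcal T$ accepts $w$.

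Let $\mathcal S$ consist of the markers, a letter "stop", and the triples (pass number mod 4, tape symbol, machine state). Allow pairs with equal pass numbers, and the pairs (odd, even), $(\vdash,\text{odd})$ and $(\text{even},\dashv)$. A valid word is then a block of equal odd numbers followed by a block of equal even numbers.

At the junction, one cell lags the other by one mod 4. The lagging cell is the scanned cell, and the leading cell holds the machine state. On a triple with allowed pairs and a lagging middle cell, the rule performs the machine's move and stores the new state. It raises the pass number by one, or by two next to a marker. If the machine stops, it writes "stop". On all other triples the rule changes nothing. This gives (i) and (ii). ∎

Next give each cell $d=\#\mathcal S+1$ real coordinates, called *channels*:
$$\xi_p=(r_p,\ \mathbf 1+y_p),\qquad y_p\in\mathbb R^{\mathcal S}.$$
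The letter $a$ is represented by $y_p=\mathbf e_a$, and $r_p$ records whether the cell is alive. The missing neighbors of the end cells are frozen at $\mathbf e_\vdash$ and $\mathbf e_\dashv$. Two channels are *adjacent* if their cell indices differ by at most one.

Let $\chi_s^t$ be the function that is $0$ at $s$, is $1$ at $t$, is affine between them, and is constant on either side. Define
$$
U_b(y)=\frac{(y_b-\frac14)_+}{\max\{\frac14,\sum_a(y_a-\frac14)_+\}},\qquad
\Theta_a(y)=\chi_{0.04}^{0.02}(|y-\mathbf e_a|),
$$
$$
T_p=U(y_p)+\sum_{a,b,a'}\Theta_a(y_{p-1})\,U_b(y_p)\,\Theta_{a'}(y_{p+1})\,\big(\mathbf e_{\mathrm{next}_p(a,b,a')}-\mathbf e_b\big).\tag{3}
$$
The entries of $T_p$ lie in $[0,1]$. The *defect* $\Gamma_p$ is the largest of the following quantities, and is 1-Lipschitz in $y$:

- the distance from $(y_{p-1},y_p,y_{p+1})$ to the union of the sets $\mathbb R^{\mathcal S}\times\{\mathbf e_b\}\times\mathbb R^{\mathcal S}$ and the sets $\{\mathbf e_a\}\times[\mathbf e_b,\mathbf e_{\mathrm{next}_p(a,b,a')}]\times\{\mathbf e_{a'}\}$ with $(a,b),(b,a')$ allowed;
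- $\min\{y_{l,a},y_{l+1,b}\}$, for $l\in\{p-1,p\}$ and $(a,b)$ not allowed;
- $-y_{p\pm1,a}$, for $a\in\mathcal S$.

Define a vector field $f$, whose components for $r_p$ and for $\xi_{p,a}=1+y_{p,a}$ are
$$
\begin{aligned}
f_{p,0}&=400\big(-r_p+\chi_{1/2}^{3/4}(r_p)\,\chi_{0.08}^{0.06}(\Gamma_p)\big),\\
f_{p,a}&=-\xi_{p,a}+\chi_{1/4}^{1/2}\big(\min\{r_p,\xi_{p,a}\}\big)\,(1+T_{p,a}).
\end{aligned}\tag{4}
$$
Let $\xi^c$ be the state with $r_p=1$ and $y_p=\mathbf e_{c_p}$ for all $p$.

**Lemma 2 (Robust Continuous Logic).** *Let $\dot\xi=f(\xi)+n(t)$ with $|n|\le0.01$.*

*(i) If $w$ is not accepted, then $\limsup_{t\to\infty}|\xi|\le0.01$ from every initial state.*

*(ii) If $c$ starts an infinite valid run and $|\xi(0)-\xi^c|\le0.04$, then all channels stay in $[0.96,2.04]$.*

*Proof.* For valid $c$, let $\Sigma_c$ be the segment joining the $y$-representations of $c$ and $c'$. Let $p$ be the active cell.

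*Claim.* Suppose all $r_l$ stay at least $1/2$, and $y$ starts within $\varrho\in[0.04,0.1]$ of $\Sigma_c$. Then $y$ stays within $\varrho$ of $\Sigma_c$ until the first time that $|y_p-\mathbf e_{c'_p}|\le0.04$. This time is finite, and $y$ is then within $\varrho$ of the representation of $c'$.

Before that time, and within $1/8$ of $\Sigma_c$, we have $\dot y=-y+T+n$. Also $\Theta_a(y_l)=0$ unless $a=c_l$. Hence $T_l=\mathbf e_{c_l}$ for every $l\ne p$. By Lemma 1(i),
$$T_p=(1-\theta)U(y_p)+\theta\,\mathbf e_{c'_p},\qquad \theta=\Theta_{c_{p-1}}(y_{p-1})\Theta_{c_{p+1}}(y_{p+1}),$$
and $U(y_p)\in[\mathbf e_{c_p},\mathbf e_{c'_p}]$. So $T\in\Sigma_c$. By convexity, the distance to $\Sigma_c$ after time $t$ is at most $\varrho e^{-t}+0.01(1-e^{-t})$. Once this is below $0.02$ we have $\theta=1$, and $y_p$ arrives in finite time. This proves the claim.

(ii) We have $\Gamma_p\le0$ on $\Sigma_c$ whenever $c$ and $c'$ are valid. Within $0.04$ of such a segment $\Gamma_p\le0.04$, so each $r_p$ stays within $0.04$ of $1$. Apply the claim repeatedly with $\varrho=0.04$. Since $|\dot y|\le4$, each step takes time at least $0.2$, so the steps cover all times.

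(i) Eventually all channels lie in $[-1,3]$ and $|\dot y|\le4$. Suppose some $r_p$ drops below $1/2$. Then it stays there and decays, and all channels of cell $p$ approach $[-0.01,0.01]$. The third defect term then exceeds $0.9$ in the neighboring cells, so they decay too. This spreads along the chain and gives the conclusion.

Otherwise all $r_p$ stay at least $1/2$. If $\Gamma_p>0.1$ at a late time, then $\Gamma_p\ge0.08$ for a further time $0.005$. This forces $r_p\le3e^{-2}+0.01<1/2$. Hence eventually all $\Gamma_p\le0.1$.

Fix such a time. A cell within $0.1$ of some $\mathbf e_b$ receives the letter $b$. Any other cell has both neighbors of that kind, and receives the letter $b$ of the triple supplied by the first defect term. The first two defect terms show that the resulting word $c$ is valid. Cells of the second kind are active, so there is at most one. Thus $y$ is within $0.1$ of $\Sigma_c$.

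By the claim, $y$ later comes within $0.1$ of the representation of $c'$. The second defect term then shows that $c'$ is valid. Iterating gives an infinite valid run, contrary to Lemma 1(ii). ∎

The integral action in (2) does not let set-points hold different constant values. We therefore store channel $j$ in the energy $E_j=|Z_j|^2$ of an oscillator $Z_j=x_j+\mathrm i z_j$. With $\bar x$ denoting $x$ clipped to $[-2,2]$, consider
$$
\dot Z_j=\mathrm i\varpi_jZ_j-k\varpi_jx_j+F_j(x)+n_j(t),\qquad
F_j(x)=k\varpi_j\bar x_j+\eta\,\bar x_jP_j(\bar x^2).\tag{5}
$$

**Lemma 3 (Amplitude Coding).** *One can compute positive integers $\varpi_j$, polynomials $P_j$ in the channels adjacent to $j$ with $P_j(0)\le-1/2$, and numbers $0<\eta_1\le\eta/(24d)$, with the properties below. The numbers $\eta,\eta_1$ do not depend on $w$. The data of a cell depend only on its type and its index mod 3.*

*(i) If $w$ is not accepted, $Z$ is bounded on $\mathbb R$ and $|n|\le\eta_1$, then $\limsup_{t\to\infty}|Z|\le1/4$.*

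*(ii) Let $Z$ be a solution on $\mathbb R$ with $\sup|n|\le\eta_1\sup|Z|$. If $\sup|Z|\le1/4$, or if $Z$ is constant, then $Z=0$.*

*(iii) If $w$ is accepted, there is a nonempty open set of initial values with $|Z(0)|<2$ from which, whenever $|n|\le\eta_1$, each $x_j$ exceeds $1/2$ at arbitrarily late times.*

*Proof.* The quotient $f_j(E)/E_j$ extends continuously to $E_j=0$, and equals $-1$ or $-400$ for $E_j\le1/4$. Choose a polynomial $Q_j$ within $10^{-3}$ of it when all energies lie in $[0,5]$.

The mean of $2x_j^2\prod_l x_l^{2s_l}$ over independent phases is a positive multiple of $E_j\prod_lE_l^{s_l}$, and the multiple is $1$ when all $s_l=0$. So there is a polynomial $P_j$ with $P_j(0)=Q_j(0)$ such that $2x_j^2P_j(x^2)$ has mean $E_jQ_j(E)$.

Take $3d$ distinct powers of an integer larger than twice every degree of $x_j^2P_j(x^2)$. Assign them as the frequencies $\varpi_j$, with period three cells. Then every phase-dependent monomial of $x_j^2P_j(x^2)$ rotates with nonzero frequency. Hence there is a real polynomial $S_j(x,z)=O(|Z|^2)$ whose derivative along the free rotation is $E_jQ_j(E)-2x_j^2P_j(x^2)$. For $\xi_j=E_j+\eta S_j$ and $|Z|\le2.2$,
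$$
\dot\xi_j=\eta E_jQ_j(E)-2k\varpi_jx_j(x_j-\bar x_j)+|Z|\,O\big(\eta|x-\bar x|+\eta^2|Z|+|n|\big).\tag{6}
$$
Choose $\epsilon\le0.2$ small, then $\eta$ small, then $\eta_1\le\eta^2$ small. For $|Z|\le2+\epsilon$ and $|n|\le\eta_1$ we get $|\xi-E|\le0.01$. In the time $\eta t$, equation (6) is then the system of Lemma 2 plus the nonpositive clipping term.

(i) The flow of $\dot Z_j=\mathrm i\varpi_jZ_j-k\varpi_j(x_j-\bar x_j)$ is nonexpansive. Over one rotation period it maps the closed disc of radius $2+\epsilon$ into a disc of radius $2+\epsilon-\epsilon'$ with $\epsilon'>0$. Indeed, an orbit of constant modulus must rotate freely within $|x_j|\le2$.

The remaining terms of (5) are $O(\eta)$ globally. For small $\eta$, one period therefore takes $|Z_j|$ to at most $\max\{|Z_j|,2+\epsilon\}-\epsilon'/2$. So solutions bounded on $\mathbb R$ satisfy $|Z|\le2+\epsilon$. Now (4) and (6) give $\xi_j\le2.01$ at all times, so clipping never occurs. Lemma 2(i) yields $\limsup|E|\le0.02$.

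(ii) Put $\bar E=\sup|Z|^2$. If $\bar E\le1/16$, then $Q_j\le-1/2$, and (6) gives $\dot\xi_j\le-\eta\xi_j/2+O(\eta^2\bar E)$. Thus $\bar E\le O(\eta)\bar E$, and $\bar E=0$. If $Z$ is constant, the imaginary part of (5) gives $|x|\le\eta_1|Z|$. The real part then gives $|z|=O(\eta_1)|Z|$, so $Z=0$.

(iii) Start with $|E(0)-\xi^c|<0.03$, where $c$ begins an infinite valid run. While $|Z|\le2$, Lemma 2(ii) keeps every $E_j$ in $[0.95,2.05]$, so this holds forever. Each $Z_j$ then follows a rotation perturbed by $O(\eta)$, and the conclusion follows. ∎

### B. Construction of the Modules

Put $\psi=\gamma\circ\omega^{-1}$ and $h_0=1/(2V^*)$. Let $\phi(x)$ be the solution $u$ of $\psi(u)+h_0u=\sigma(x)$. Then $\phi$ is an odd increasing diffeomorphism from $\mathbb R$ onto an interval $(-\bar\phi,\bar\phi)$ with $\bar\phi<\Delta$, and $\phi(x)=O(\min\{1,|x|\})$.

**Lemma 4 (Synthesis from the Leakage).** *One can compute a positive integer $q$ and, for each channel $j$, a finite list of rational vectors $\mathbf a$ indexed by the adjacent channels, with $\sum_l|\mathbf a_l|<1$, such that for all $x$*
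$$
\Big|F_j(x)+\frac1q\sum_{\mathbf a}\psi\big(\mathbf a^\top\phi(x)\big)\Big|\le\frac{\eta_1}{8}\min\{1,|x|\}.\tag{7}
$$

*Proof.* We use two classical theorems.

- Fabry [17]: a power series with finite positive radius of convergence, whose exponents satisfy $s_l/l\to\infty$, cannot be continued across any point of its circle of convergence.
- Müntz [18]: the constants and the powers $t^{s_l}$, with $0<s_1<s_2<\cdots$ and $\sum1/s_l=\infty$, span a dense subspace of $C[0,1]$.

Let $1=s_1<s_2<\cdots$ be the exponents that occur in the Taylor series of $\psi$ at $0$. The function $\psi$ is unbounded as $u\uparrow\Delta$, so the radius is at most $\Delta$. It is meromorphic off the real rays $|u|\ge\Delta$, so it can be continued across the circle. By Fabry's theorem $s_l/l\not\to\infty$, and hence $\sum1/s_l=\infty$.

Work on the cube $|y|\le\bar\phi$ with the norm $\sup|G(y)|/|y|$. The function $F_j\circ\phi^{-1}$ is odd, continuous on the cube, and smooth near $0$. It can thus be written as $\sum_l y_lG_l(y)$ with $G_l$ continuous and even. So it is a limit of odd polynomials, and these are combinations of odd powers $(\mathbf a^\top y)^s$.

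Müntz's theorem for the exponents $s_l-1$ lets us restrict to $s\in\{s_l\}$. Each such power is a multiple of $\partial_t^s\psi(t\,\mathbf a^\top y)|_{t=0}$. It is therefore a limit of finite differences with small $t$, and the convergence holds in our norm because $\psi(tu)/u$ is analytic.

Finally, round the vectors and coefficients to rationals. Absorb signs using the oddness of $\psi$, and clear denominators by repeating vectors. The norm of the error is computable, so a search finds the lists. ∎

By repeating the lists we may take $q$ as large as we wish. By padding with $\mathbf a=0$ we give them a common length $m_0-1$. The construction has three further parameters $h$, $m$ and $\kappa$.

*Units.* Channel $j$ has two clusters $j^+$ and $j^-$ of $m$ DGs each. A cluster contains one *driver*, one *sensor* for each listed vector, and $m-m_0$ *dampers*. Drivers and sensors form the *core*. The mirror map $i\mapsto i'$ exchanges corresponding DGs of $j^+$ and $j^-$. Sensors have rating $\kappa$, and all other DGs have rating $1$.

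For the sensor $i\in j^+$ with vector $\mathbf a$, choose positive rational weights $W_{il}$ on the drivers of the adjacent channels. They sum to one, and in each channel the weight of the plus driver minus that of the minus driver is the corresponding entry of $\mathbf a$. Put $W_{i'l'}=W_{il}$.

*Lines.* The line conductances are:

- $\kappa hW_{il}$ between sensor $i$ and driver $l$;
- $m^2$ between each damper and its mirror image;
- $\kappa$ between each damper and the driver of its cluster.

*Buses.* Let $g_i=h_0$ for drivers and $g_i=\kappa$ otherwise. Set
$$
R_i=\kappa/I_i^{\rm r},\quad G_i=g_iI_i^{\rm r},\quad C_i=\kappa I_i^{\rm r}\tau/k_v,\quad I_i^{\rm cte}=I_i^{\rm r}\big(1-g_i(V^*-\kappa)\big).
$$
The loads are positive for small $\kappa$. Every branch has $L/R=\kappa^3\tau/k_v$.

*Links.* List the channels in one sequence, cell by cell, and let $\iota_j\in\{1,2\}$ be the number of neighbors of $j$ in it. Link every pair of DGs:

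- in the same cluster, with weight $1/(\kappa m)$;
- in consecutive channels, with weight $q/(8m^2)$;
- in opposite clusters of channel $j$, with weight $q(\varpi_j-\iota_j/4)/(2m^2)$.

Lines and links join only equal or neighboring cells. The two end cells and the groups of three cells therefore form a catalog. The state with $v=\lambda=\zeta=0$, $I_i=I_i^{\rm r}$, $V_i=V^*-\kappa$ and zero line currents is an equilibrium. From now on, states are deviations from it.

As $\kappa\to0$, the per-unit admittance of the network approaches the matrix $H$ given by
$$
(Hu)_i=\begin{cases}h_0u_i&\text{for a driver},\\ h\big(u_i-\sum_lW_{il}u_l\big)&\text{for a sensor},\\ m^2(u_i-u_{i'})&\text{for a damper}.\end{cases}\tag{8}
$$
Given $x$, let $\lambda^\circ=\pm x_j$ on $j^\pm$, and let $v^\circ$ solve $\gamma(v^\circ)+H\omega(v^\circ)=\sigma(\lambda^\circ)$. A driver then has $\omega(v_i^\circ)=\pm\phi(x_j)$ and $|\gamma(v_i^\circ)|\le|\sigma(x_j)|$.

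For a sensor in $j^+$, put $u=\omega(v_i^\circ)$ and $y=\mathbf a^\top\phi(x)$. Then $\psi(u)+h(u-y)=\sigma(x_j)$, so $|u-y|\le|\sigma(x_j)-\psi(y)|/h$. Since $|y|\le\bar\phi<\Delta$, we get $\gamma(v_i^\circ)=\psi(y)+O(\min\{1,|x|\}/h)$. We fix $q$ and then $h$ so large that (7) gives
$$
\Big|F_j(x)+\frac1q\sum_{i\in j^+\cap\,\rm core}\gamma(v_i^\circ)\Big|\le\frac{\eta_1}{4}\min\{1,|x|\}.\tag{9}
$$

Below, $C$ denotes constants that depend only on the tuning, on $\tau_0$, and on the choices made so far. Constants $C'$ may also depend on $m$. **Neither depends on $w$, $\tau_p$, $\mathcal B_\zeta$ or $\kappa$.** We take $m$ large and then $\kappa$ small, as the estimates require.

### C. Large-Signal Analysis

Measure time in units of $\tau_p$. Put $\varepsilon=\tau/(k_v\tau_p)\le C$ and $\mathsf D=\varepsilon\,d/dt$. Let $J_i$ be the deviation of $I_i/I_i^{\rm r}$, and let $e=J-H\omega(v)$. The inner loops become
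$$
\mathsf Dv=-\gamma(v)+\mu,\qquad \mu=\nu-H\omega(v),\qquad \nu=\sigma(\lambda)-e.\tag{10}
$$
For a stable transfer matrix, let $\|\cdot\|_*$ be the largest row or column sum of the total variations of its impulse responses. This norm is submultiplicative, and it bounds both the $L^\infty$ gain and the $L^2$ gain.

**Lemma 5 (Network Error).** *Up to an exponentially decaying transient, $e=\mathcal E(\mathsf D)(1+\mathsf D)\omega(v)$ with $\|\mathcal E\|_*\le C'\kappa$.*

*Proof.* The network (1) is exponentially stable. Let $B$ be its line conductance Laplacian with row $i$ divided by $I_i^{\rm r}$, and let $g=\mathrm{diag}(g_i)$. Then $\|B\|_*\le C'$ and $\|B+g-H\|_*\le C'\kappa$. Equation (1) reads
$$
\kappa(1+\kappa^3\mathsf D)J=\omega(v)-V,\qquad J=\big(g+\kappa\mathsf D+(1+\kappa^3\mathsf D)^{-1}B\big)V .
$$
Hence $V=\Pi\,\omega(v)$, where $\Pi=(1+\kappa\Phi B)^{-1}\Phi$ and $\Phi^{-1}=1+\kappa(g+\kappa\mathsf D)(1+\kappa^3\mathsf D)$.

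For small $\kappa$, each diagonal entry of $\Phi^{-1}$ factors as $(1+\kappa g_i)(1+t_1\mathsf D)(1+t_2\mathsf D)$ with real $0<t_1,t_2\le2\kappa^2$. So $\|\Phi\|_*\le1$, and a Neumann series gives $\|\Pi-\Phi\|_*\le C'\kappa$. For every $t>0$,
$$\big\|\big((1+t\mathsf D)^{-1}-1\big)/(1+\mathsf D)\big\|_*\le2t .$$
Thus $\|(\Pi-1)/(1+\mathsf D)\|_*\le C'\kappa$. Substituting into the formula for $J$ proves the lemma. ∎

We need two more gain estimates. First, regard $\nu$ as an input in (10). The difference $\delta v$ of two solutions satisfies
$$
\begin{aligned}
\mathsf D|\delta v_i|&\le-\beta|\delta v_i|+|\delta\nu_i|&&\text{(driver)},\\
\mathsf D|\delta v_i|&\le-\beta|\delta v_i|+|\delta\nu_i|+h\textstyle\sum_lW_{il}|\delta v_l|&&\text{(sensor)},\\
\mathsf D(|\delta v_i|+|\delta v_{i'}|)&\le-\beta(|\delta v_i|+|\delta v_{i'}|)+|\delta\nu_i|+|\delta\nu_{i'}|&&\text{(damper)}.
\end{aligned}\tag{11}
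$$
So the incremental $L^\infty$ and $L^2$ gains from $\nu$ to $(v,\mathsf Dv,\mu)$ are at most $C'$. The core depends only on its own inputs, with gains at most $C$.

Second, let $\hat\lambda$ be $\lambda$ minus its cluster means, and define $\hat\zeta$ likewise. Define $x_j$, $z_j$ and $\bar\mu_j$ by applying $\frac1{2m}\big(\sum_{j^+}-\sum_{j^-}\big)$ to $\lambda$, $\zeta$ and $\mu$, and put $Z=x+\mathrm iz$. The vector equal to $\pm1$ on $j^\pm$ and zero elsewhere is an eigenvector of $\mathcal L$ with eigenvalue $\ell_j=q\varpi_j/m$. Therefore
$$
\dot x_j=-k\ell_jx_j-\ell_jz_j-\bar\mu_j,\qquad \dot z_j=\ell_jx_j-\mathcal B_\zeta z_j.\tag{12}
$$
Zero-sum vectors on one cluster are eigenvectors with eigenvalue at least $1/\kappa$. So $(\hat\lambda_i,\hat\zeta_i)$ obeys (12) with such an eigenvalue, driven by $\mu_i$ minus its cluster mean. Rescaling time shows that (12) has $L^\infty$ gain at most $C/\ell_j$ whenever $\mathcal B_\zeta\le\ell_j$.

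Negating a solution and applying the mirror map gives another solution. A state fixed by this operation is *odd*. The difference between a solution and its image is its *even part*, written $\tilde\lambda_i=\lambda_i+\lambda_{i'}$, and so on.

A state is *prepared* if it is odd, $\hat\lambda=\hat\zeta=0$, $|Z|<2$, and the network and inner loops are at rest. One exists for each such $Z$. To see this, apply Brouwer's theorem on the odd subspace to the bounded map $v\mapsto\gamma^{-1}\big(\sigma(\lambda)-(H+\mathcal E(0))\omega(v)\big)$.

We use the symbol $\|\cdot\|$ in three settings:

- **(S1)** $\limsup_{t\to\infty}|\cdot|$, along any solution;
- **(S2)** $\sup_{t\in\mathbb R}|\cdot|$, along an odd solution bounded on $\mathbb R$;
- **(S3)** $\sup_{t\ge0}|\cdot|$, along a solution starting near a prepared state.

The gains above come from exponentially decaying kernels, so initial conditions do not enter in (S1) or (S2). At a prepared state, the network and inner loops can be continued into the past at rest, with $\lambda$ frozen. They then have no transient either. Starting nearby adds terms that tend to zero with the initial distance, and we omit these terms in (S3).

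**Lemma 6 (A Priori Bounds).** *In all three settings, $\|Z\|\le C$ and*
$$
\|v\|+\|\mathsf Dv\|+\|\mu\|\le C'\|\sigma(\lambda)\|,\qquad
\|e\|+\|\hat\lambda\|+\|\hat\zeta\|\le C'\kappa\|\sigma(\lambda)\|.\tag{13}
$$

*Proof.* Since $\omega$ and $\sigma$ are bounded, so are the electrical states, $e$, $\mu$, $v$ and $\mathsf Dv$. Comparison with zero in (11) gives $\|v\|+\|\mathsf Dv\|+\|\mu\|\le C'\|\nu\|$. Lemma 5 then gives $\|e\|\le C'\kappa(\|\sigma(\lambda)\|+\|e\|)$. For small $\kappa$, this and the gain of (12) yield (13).

In particular $\|\nu\|\le C$, so the core contributes at most $C/m$ to $\bar\mu_j$. For a damper pair, (11) gives $\|v_i\|\le C$, so $\omega'\ge1/C$ on the relevant range. Subtracting the two equations (10) then gives $\|v_i-v_{i'}\|\le C/m^2$.

Now $\mu_i-\mu_{i'}=\gamma(v_i)-\gamma(v_{i'})+\mathsf D(v_i-v_{i'})$. Remove the derivative from (12) by adding $\frac{\varepsilon}{2m}\sum(v_i-v_{i'})$ to $x_j$, where the sum is over the dampers in $j^+$. This shift is at most $C/m^2$. The remaining forcing is at most $C/m$, and the gain is at most $Cm$. In (S3) the initial value adds at most $2$. Hence $\|Z\|\le C$. ∎

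**Lemma 7 (Decay of the Even Part).** *Every solution is bounded, and its limit set consists of odd states. In (S3), $\|\tilde\lambda\|$ tends to zero with the initial distance.*

*Proof.* Take $t_0$ so large that the bounds of Lemma 6 hold for $t\ge t_0$, with larger constants and with $\Delta_I$ in place of $\|\sigma(\lambda)\|$. In (S3) take $t_0=0$. Integrals and $L^2$ norms $\|\cdot\|_2$ are over $[t_0,T]$. Let $\mathcal R$ denote terms bounded by a multiple of the squared even part at $t_0$. This multiple may depend on the feeder and on $\varepsilon$, but not on $T$.

Write $\tilde\sigma$ and $\tilde\omega$ for the even parts of $\sigma(\lambda)$ and $\omega(v)$. With $\Psi(s)=|s|\min\{1,|s|\}$, define
$$
\mathcal A=\int\sum_i\Psi(\tilde\lambda_i),\qquad \mathcal A_c=\int\sum_{i\in\rm core}\Psi(\tilde\lambda_i),\qquad \mathcal Q=\int\tilde\lambda^\top\mathcal L\tilde\lambda .
$$
Lemma 6 gives $|\lambda_i-\lambda_{i'}|\le C$. So $\tilde\sigma_i$ is the increment of $\sigma$ over an interval of length $|\tilde\lambda_i|$ with bounded midpoint, and
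$$\tilde\lambda_i\tilde\sigma_i\ge\Psi(\tilde\lambda_i)/C,\qquad \tilde\sigma_i^2\le C\Psi(\tilde\lambda_i).$$

Since $|\mathsf Dv|\le C'$, we have $|\mathsf D\tilde\omega_i|\le|\mathsf D\tilde v_i|+C'|\tilde v_i|$. Lemma 5 and (11) thus give $\|\tilde e\|_2\le C'\kappa\|\tilde\sigma-\tilde e\|_2+\sqrt{\mathcal R}$. Also $H\tilde\omega$ vanishes on the dampers. Using the core gain in (11), we obtain
$$
\begin{aligned}
|\tilde e|&\le C'\kappa, & \|\tilde e\|_2^2&\le C'\kappa^2\mathcal A+\mathcal R,\\
|H\tilde\omega|&\le C, & \|H\tilde\omega\|_2^2&\le C\mathcal A_c+C'\kappa^2\mathcal A+\mathcal R.
\end{aligned}
$$
Apply the inequality $|sy|\le K\Psi(s)+y^2/K$, valid for $|y|\le K$, to the last two terms of $\tilde\mu=\tilde\sigma-\tilde e-H\tilde\omega$. This gives
$$
\int\tilde\lambda^\top\tilde\mu\ \ge\ (1/C-C'\kappa)\mathcal A-C\mathcal A_c-\mathcal R.
$$
Next, $\Psi(\tilde\lambda_i)\le4\Psi(\tilde\lambda_l)+4(\tilde\lambda_i-\tilde\lambda_l)^2$. Average over $l$ in the cluster of $i$, and sum over the core. The result is $\mathcal A_c\le(4m_0/m)\mathcal A+8\kappa\mathcal Q$. The outer-loop equations now yield
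$$
\tfrac12\Big[|\tilde\lambda|_2^2+|\tilde\zeta|_2^2\Big]_{t_0}^T\le-k\mathcal Q-\int\tilde\lambda^\top\tilde\mu
\le-(k-C\kappa)\mathcal Q-\Big(\frac1C-\frac Cm-C'\kappa\Big)\mathcal A+\mathcal R.
$$
Both coefficients are positive for large $m$ and small $\kappa$. Hence $|\tilde\lambda(T)|_2^2+|\tilde\zeta(T)|_2^2+\mathcal A\le\mathcal R$ for all $T$. This proves the statement about (S3). With Lemma 6, it also proves boundedness.

Now $\tilde\lambda$ and $\tilde v$ are square integrable and uniformly continuous, so they tend to zero. The even electrical states follow. On the limit set, which is invariant, $\tilde\lambda=\tilde\mu=0$ and thus $\mathcal L\tilde\zeta=0$. Since $\mathbf 1^\top\tilde\zeta=0$, we get $\tilde\zeta=0$. ∎

**Lemma 8 (Reduction to the Oscillators).** *In (S2) and (S3), $Z$ solves (5) in the time $qt/m$, with*
$$\|n\|\le\tfrac12\eta_1\min\{1,\|Z\|\}.$$
*Moreover $\|\sigma(\lambda)\|\le2\|Z\|$, and each damper $i\in j^+$ satisfies $\|J_i-J_{i'}-2\sigma(x_j)\|\le\frac12\sigma(1/2)$.*

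*Proof.* We have $|\lambda-\lambda^\circ|\le|\hat\lambda|+|\tilde\lambda|$. By (13) and Lemma 7, $\|\sigma(\lambda)\|\le2\|x\|$ and $\|\nu-\sigma(\lambda^\circ)\|\le C'\kappa\|x\|$.

Let $(v^\sharp,\mu^\sharp)$ be the solution of (10) that is bounded on $\mathbb R$ and has input $\nu=\sigma(\lambda^\circ)$. In (S3), $x$ is frozen for $t<0$. By (11) this solution exists and is unique, hence odd, and $\|\mu-\mu^\sharp\|\le C'\kappa\|x\|$.

The rest point $v^\circ(x(t))$ solves the same equation with the extra input $\mathsf Dv^\circ$. On the core, (11) therefore gives
$$\|\mu^\sharp\|\le C\|x\|,\qquad \|\mu^\sharp-\gamma(v^\circ)\|\le C\|\dot x\|.$$

A damper obeys the scalar equation $\mathsf Dv_i^\sharp=-\gamma(v_i^\sharp)-2m^2\omega(v_i^\sharp)+\sigma(\lambda_i^\circ)$, with $\omega'\ge1/C$ on the relevant range. Hence $|v_i^\circ|\le C|x|/m^2$ and $|\mathsf Dv_i^\circ|\le C|\dot x|/m^2$, and so $\|v_i^\sharp-v_i^\circ\|\le C\|\dot x\|/m^4$. Consequently
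$$\|\mu_i^\sharp\|\le C(\|x\|+\|\dot x\|)/m^2 .$$

Inserting these bounds in (12) gives $\|\dot x\|\le(C/m+C'\kappa)\|Z\|+C\|\dot x\|/m^2$. Thus $\|\dot x\|\le C\|Z\|/m$, and
$$
\Big\|\frac mq\bar\mu_j-\frac1q\sum_{i\in j^+\cap\,\rm core}\gamma(v_i^\circ)\Big\|\le(C/m+C'\kappa)\|Z\|.
$$
Multiply (12) by $m/q$ and use (9), $\mathcal B_\zeta\le\kappa$ and $\|Z\|\le C$. This gives (5) with the stated bound on $n$. The last claim follows from $J=\sigma(\lambda)-\mu$ and the bounds on the dampers. ∎

### D. Small-Signal Analysis

**Lemma 9 (Hurwitz Linearization).** *For every $w$, the linearization at the origin is Hurwitz.*

*Proof.* Suppose $s$ is an eigenvalue with $\operatorname{Re}s\ge0$. By symmetry we may take the eigenvector even or odd. The matrix $H$ is triangular on the core and positive semidefinite on the dampers. So $(\varepsilon s+\beta+H)^{-1}$ has Euclidean norm at most $C/|1+\varepsilon s|$. Linearizing (10) and using Lemma 5 gives
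$$
|\mu-M\lambda|_2\le C'\kappa|\lambda|_2,\qquad M=(\varepsilon s+\beta)(\varepsilon s+\beta+H)^{-1},
$$
and $M$ has norm at most $C$.

If $\lambda=0$, then $v$, the electrical states and $\mathcal L\zeta$ vanish, and so does the eigenvector. We may therefore normalize $|\lambda|_2=1$. The outer-loop equations give $k\lambda^*\mathcal L\lambda+\operatorname{Re}\lambda^*\mu\le0$, and hence $|\hat\lambda|_2^2\le C\kappa$. The vector $\bar\lambda=\lambda-\hat\lambda$ of cluster means thus satisfies
$$
k\bar\lambda^*\mathcal L\bar\lambda+\operatorname{Re}\bar\lambda^*M\bar\lambda\le C'\sqrt\kappa,\qquad|\bar\lambda|_2^2\ge\tfrac12.\tag{14}
$$

In the even case, $M$ is the identity on the dampers. The core carries only the fraction $m_0/m$ of $|\bar\lambda|_2^2$. The left side of (14) is then at least $(1-C/m)/2$, a contradiction.

In the odd case, $\bar\lambda=\pm x_j$ on $j^\pm$ and $|x|_2^2\ge1/(4m)$. On the dampers, $M$ is the scalar $(\varepsilon s+\beta)/(\varepsilon s+\beta+2m^2)$. It has nonnegative real part and modulus at most $C(1+|s|)/m^2$. Equation (12) gives $|s|\le C/m+C|s|/m^2+C'\sqrt\kappa$, so $|s|\le C/m$.

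The core block of $M$ is therefore within $C/m$ of its value at $s=0$. That value is the derivative at zero of the static map $\lambda^\circ\mapsto\gamma(v^\circ)$. Differentiate (9) at $0$, where $F$ has Jacobian $\mathrm{diag}(k\varpi_j+\eta P_j(0))$. The error matrix has entries at most $\eta_1$, with at most $3d$ in each row and column. Since $k\bar\lambda^*\mathcal L\bar\lambda=2q\sum_jk\varpi_j|x_j|^2$, the left side of (14) is at least
$$
\big(2q(\eta/2-3d\eta_1)-C/m\big)|x|_2^2\ \ge\ q\eta/(8m).
$$
This contradicts (14) for small $\kappa$. ∎

### E. Proof of Theorem 1

In (S2), $Z=0$ forces the whole state to vanish, by Lemma 8 and (13).

(a) Any equilibrium is odd by Lemma 7. Lemmas 8 and 3(ii) give $Z=0$, so it is the origin. Lemmas 7 and 9 give the other assertions.

(b) The limit set $\Omega$ of any solution is compact, invariant and odd. Take a solution in $\Omega$. By Lemmas 8 and 3(i), its own limit set lies in $\{|Z|\le1/4\}$. By Lemmas 8 and 3(ii), that limit set is the origin. So $0\in\Omega$. The origin is locally exponentially stable, and hence the original solution converges to it.

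(c) Take a prepared state whose $Z$ lies in the open set of Lemma 3(iii). For all nearby initial states, Lemma 8 gives $|n|\le\eta_1$ for all $t\ge0$. It also gives $|J_i-J_{i'}-2\sigma(x_j)|\le\sigma(1/2)$ for each damper $i\in j^+$. Since $x_j>1/2$ at arbitrarily late times, $J_i-J_{i'}\ge\sigma(1/2)$ at those times. ∎

## IV. Consequences for Stability Certificates

A *sound checker* is an algorithm that takes a catalog and a finite certificate, and approves only if the catalog is scalably stable. The certificate may be a Lyapunov function, a multiplier, a solution of matrix inequalities, or a formal proof of any length.

**Theorem 2 (No Exact Scalable Certificate).** *Fix a tuning and time constants satisfying Assumption 1, with $\mathcal B_\zeta=0$.*

*(i) Scalable stability of one-module catalogs is undecidable, even among catalogs whose feeders all satisfy Theorem 1(a).*

*(ii) For every sound checker, some scalably stable catalog has no approved certificate.*

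*(iii) No computable function of the catalog bounds the first $N$, when there is one, at which $\mathcal F_N$ fails to be G.A.S.*

*(iv) There is a fixed two-module catalog for which deciding whether $\mathcal F(w)$ is G.A.S. is PSPACE-complete.*

*Proof.* Given a Turing machine, let $\mathcal T$ accept $1^N$ exactly when that machine halts on empty input within $N$ steps. By Theorem 1, the resulting catalog is scalably stable if and only if the machine never halts. Otherwise its first unstable size is the halting time.

The set of non-halting machines is not recursively enumerable [19]. This gives (i). It gives (ii), since one could otherwise enumerate that set by searching for certificates. A computable bound in (iii) would decide halting.

True quantified Boolean formulas, encoded in binary, form a PSPACE-complete language that is decidable in linear space [19]. Apply Theorem 1 to an automaton for its complement to obtain (iv). ∎

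The feeders in (iv) have $O(N)$ DGs, bounded degrees, and finitely many parameter values. Unless NP equals PSPACE, the stable ones do not all have short, efficiently checkable certificates, even one feeder at a time.

**Remark 2 (Time-Scale Separation).** In Theorem 1 the verdict is the same for all $\tau_p=\tau_d\ge\tau_0$. Theorem 2 therefore also holds with G.A.S. replaced by "G.A.S. for all sufficiently slow communication". This remains true if the required slowness may depend on $N$.

**Remark 3 (Sufficient Conditions).** Theorem 2 does not conflict with sufficient conditions of the kind sought in [2], [5], [6]. It shows that any checkable condition must miss some scalably stable catalogs.

## V. Case Studies

The following examples are exact consequences of Theorem 1 and involve no simulation. They hold, for instance, with the base-case tuning of [5]: $V^*=48$, $\Delta=2.4$, $\tau=1$, $\tau_p=\tau_d=10$, $k_v=48$, $k=10$, $b_\rho=5$ and $\alpha=50.4$, with any admissible $\Delta_I$ and $v_{\rm pos}$. They hold equally, with other modules, for the small leakage $\alpha=10^{-11}$ used there.

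### A. Case Study 1: Stability at Prime Sizes

Let $\mathcal T$ accept $1^N$ when $N$ is not prime. Then $\mathcal F_N$ is G.A.S. exactly when $N$ is prime. Adding one identical module destroys stability infinitely often and restores it infinitely often. At every size the voltages stay contained, the equilibrium shares current exactly, and all eigenvalues lie in the open left half-plane.

### B. Case Study 2: Scalable Stability Without a Proof

Apply the reduction of Theorem 2 to a machine that searches for a contradiction in ZFC set theory. The resulting catalog is scalably stable exactly when ZFC is consistent, and this equivalence is provable in ZFC. Suppose ZFC is consistent. Then the catalog is scalably stable, but by Gödel's second incompleteness theorem ZFC cannot prove it.

## VI. Conclusion and Further Work

For the nested controller in its base configuration, scalable large-signal stability is undecidable, and stability of one given microgrid is PSPACE-hard. This holds for every tuning in Assumption 1, for arbitrarily slow communication, and in the presence of a unique, small-signal stable equilibrium. An exact scalable test therefore requires a restricted class of networks or a different control law.

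The constructed modules are large, meshed and exactly mirror-symmetric, and their ratings and link weights span many orders of magnitude. We do not claim that typical microgrids behave this way. It remains open whether undecidability persists for equal ratings, for radial networks, or for communication weights matched to the line conductances.
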